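# The Smoothness Cost of Sparse Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse decoder generates each feature from a subset of the latent factors, specified by a mask. Such decoders are usually fit with independent Gaussian factors, so any correlation among the true factors must be created by the decoder. We ask how rough the decoder must become to do this. For every mask and every Gaussian target, we show that the logarithm of the least root-mean-square gradient is given, to first order, by a convex log-determinant program. The remainder has no further dependence on the number of features, the number of factors, or the conditioning of the target. Additive decoders attain the optimum. It follows that, at fixed accuracy, a nonlinear factor with gradient size $\Lambda$ is worth order $\log\Lambda$ linear factors with the same mask column. For a random dense covariance on $G$ features, the sparsest adequate mask has order $G^2/\log\Lambda$ entries.

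## 1 Introduction

The mask of a sparse deep generative model records which factors affect which features. Practitioners read it as they would read a loadings matrix, with one column for each source of variation.

Moran, Sridhar, Wang and Blei (2022) introduced such a model and fit it with the sparse VAE. Their theory allows correlated Gaussian factors, while their experiments use an identity prior covariance. The correlation must then pass through the masked decoder. A linear decoder pays for it in mask entries. A nonlinear decoder can also pay in roughness, by winding one factor through many directions of feature space.

What is the exchange rate between these two costs? We give two answers.

First, we determine the roughness that a given mask requires. We divide the target covariance among the factors so as to minimize the largest average information carried by any group of them. This is a convex program, and its value is the optimal log-roughness to first order.

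Second, we compare nonlinear and linear decoders. Any decoder of roughness $\Lambda$ can be replaced, with a small loss of accuracy, by a linear decoder that repeats each mask column $O(\log\Lambda)$ times. This holds however the factors interact.

The results are:

- matching first-order bounds on roughness, for all masks and all Gaussian targets (Theorem 1);
- a two-way conversion between roughness and repeated linear factors (Theorem 2);
- an exact exponent for correlated anchor features, and examples showing that the conversion is nearly tight (Section 4).

**Related work.** Decoder sparsity is a common route to identifiability (Moran et al., 2022; Zheng et al., 2022; Moran and Krishnan, 2026). That literature asks when an exact fit is unique. We ask which masks permit a good fit, and at what cost.

The closest result for general masks is due to Kela et al. (2020). They show that, with independent latent variables, the observed covariance is a sum of positive semidefinite matrices, each supported on the children of one latent variable. Their test cannot distinguish a smooth scalar factor from an arbitrarily rich one. Our program adds that distinction.

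Bailey and Telgarsky (2018) and Perekrestenko et al. (2020) trade latent dimension against network size using space-filling curves. Salmona et al. (2022) bound the Lipschitz constant needed for multimodal targets. These generators have no mask.

Simulating dependent variables from one shared source leads to common information (Wyner, 1975; Li and El Gamal, 2017). A mask provides many overlapping sources. Our construction adapts random coding for multiple-access resolvability (Steinberg, 1998) and the fractional-moment method of Hayashi (2006). Our lower bound uses greedy orderings, as in the polymatroid theory of multiple-access channels (Tse and Hanly, 1998). To our knowledge, the characterization for general masks and the conversion to linear decoders are new.

## 2 Sparse Decoders with Independent Factors

There are $G$ features and $K$ factors, with no restriction on either number. A *mask* is a matrix $W\in\{0,1\}^{G\times K}$. Write $\mathrm{pa}(j)=\{k:W_{jk}=1\}$, and let $P_k$ be the diagonal matrix whose diagonal is column $k$ of $W$.

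A *decoder with mask $W$* is a locally Lipschitz map $f:\mathbb R^K\to\mathbb R^G$ whose $j$th coordinate depends only on the factors in $\mathrm{pa}(j)$. The model is
$$z\sim N(0,I_K),\qquad x=f(z).$$
This includes the decoders $f_j(z)=(f_\theta(w_j\odot z))_j$ of Moran et al. Their per-feature Gaussian noise is included by appending one private factor for each feature.

The target is $N(0,C)$, with $C$ positive definite. It is the law of correlated Gaussian factors observed through linear anchor features. Bi-Lipschitz anchor maps can be inverted coordinatewise, which preserves the mask and changes the two quantities below by bounded factors.

**Error and roughness.** With $\mathcal W_2$ the quadratic Wasserstein distance, define
$$\mathrm{err}(f)=\frac{\mathcal W_2\big(\mathrm{law}\,f(z),\,N(0,C)\big)}{\sqrt{\operatorname{tr}C}},\qquad
\Lambda(f)=\left(\frac{\mathbb E\|Df(z)\|_F^2}{\operatorname{tr}C}\right)^{1/2}.$$
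The zero decoder has error 1, and an exact linear decoder has roughness 1. We consider only decoders of finite roughness.

### 2.1 The rate of a mask

For $D\subseteq[K]$, write $\Sigma_D=\sum_{k\in D}\Sigma_k$. A *$\delta$-allocation* is a list of positive semidefinite matrices $\Sigma_1,\dots,\Sigma_K$ such that
$$\Sigma_{[K]}\preceq C,\qquad \sum_k\operatorname{tr}(P_k\Sigma_k)\ge(1-\delta^2)\operatorname{tr}C. \tag{1}$$
For $0\preceq M\preceq C$, let
$$F(M)=\frac12\log\frac{\det C}{\det(C-M)}\in[0,\infty].$$
The *rate* of the mask is
$$R(\delta)=\min_{\delta\text{-allocations}}\ \max_{\emptyset\ne D\subseteq[K]}\ \frac{F(\Sigma_D)}{|D|}, \tag{2}$$
with $R(\delta)=\infty$ if there is no allocation. Since $F$ is convex, this is a convex program. Compactness and lower semicontinuity give attainment.

To interpret it, put $\Sigma_0=C-\Sigma_{[K]}$ and draw independent $X_k\sim N(0,\Sigma_k)$ for $0\le k\le K$. Their sum $X$ has the target law, and
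$$\mathbb E\Big|X-\sum_{k\ge1}P_kX_k\Big|^2=\operatorname{tr}C-\sum_k\operatorname{tr}(P_k\Sigma_k),\qquad
F(\Sigma_D)=I\big(X;(X_k)_{k\in D}\big). \tag{3}$$
Thus (1) limits the variance lost to the mask, and (2) limits the information carried per factor.

A polynomial-size semidefinite program approximates the rate. Let $\tau(\delta)$ be the minimum of $\max_k\operatorname{tr}(C^{-1}\Sigma_k)$ over $\delta$-allocations.

**Lemma 1.** *For $0<\eta<1$, we have $\tau(\delta)\le2R(\delta)$ and $R(\delta+\eta)\le\tau(\delta)\log(1/\eta)$.*

### 2.2 A first example

Suppose $W$ is all ones. Taking $D=[K]$ in (2) gives
$$R(\delta)\ge\frac1K\min\{F(M):0\preceq M\preceq C,\ \operatorname{tr}(C-M)\le\delta^2\operatorname{tr}C\}.$$
Splitting the optimal $M$ equally gives equality, by convexity. The rate is therefore Shannon's Gaussian rate–distortion function divided by $K$. For a sparse mask, the binding group $D$ can be much smaller than $[K]$.

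## 3 The Cost of a Mask

**Starting point.** A factor observed to precision $1/\Lambda$ carries about $\log\Lambda$ nats. This bounds the information in each group of factors. It does not immediately produce an allocation, because a nonlinear decoder creates variance through interactions, and that variance belongs to no single factor.

**Roadmap.** Theorem 1 shows that interactions can be shared among the factors without violating any group's bound. It also constructs a decoder from any allocation. Theorem 2 converts allocations into linear decoders. Throughout, $c$ denotes an absolute constant, $\delta\ge0$, and $0<\eta\le1/2$.

**The optimal roughness.** Call a decoder *additive* if it has the form $\sum_k f^{(k)}(z_k)$.

**Theorem 1.** *Fix any mask $W$ and any positive definite $C$.*

*(i) If a decoder with mask $W$ has error at most $\delta$ and roughness $\Lambda$, then*
$$R(\delta+\eta)\le\tfrac12\log\big(1+\Lambda^2/\eta^2\big).$$

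*(ii) Suppose $R=R(\delta)<\infty$, and put $\ell=\log((2+R)/\eta)$. There is an additive Lipschitz decoder with mask $W$, error at most $\delta+\eta$, and*
$$\log\Lambda\le R+c\big(\sqrt{R\ell}+\ell\big).$$

The proof is in Appendices A.2 and A.3. Both parts have leading constant one. In particular, for fixed $\eta$, any decoder can be replaced by an additive one with extra error $2\eta$ and roughness $\Lambda^{1+o(1)}$, uniformly in $W$ and $C$ as $\Lambda\to\infty$.

**Proof idea.** For (i), order the factors and charge each interaction to its last factor. This controls the groups that are initial segments of the order. A minimax argument then mixes the orders so that all groups are controlled at once. For (ii), let factor $k$ run through about $e^R$ random draws from $N(0,\Sigma_k)$. A covering estimate shows that their sum is nearly Gaussian.

**Nonlinear and linear factors.** Let $W^{(n)}$ be the mask obtained by repeating each column of $W$ $n$ times. Each copy has its own independent factor.

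**Theorem 2.** *Fix any mask $W$ and any positive definite $C$.*

*(i) Suppose a decoder with mask $W$ has error at most $\delta$ and roughness $\Lambda$. For every positive integer*
$$n\ge2\eta^{-2}\log(1+\Lambda^2/\eta^2),$$
*some linear decoder with mask $W^{(n)}$ has error at most $\delta+2\eta$.*

*(ii) If a linear decoder with mask $W^{(n)}$ has error at most $\delta$, then some decoder with mask $W$ has error at most $\delta+2\eta$ and roughness at most $\eta^{-cn}$.*

The proof is in Appendix A.4. Part (ii) is a space-filling statement. Part (i) says that no other use of nonlinearity does substantially better.

**Connection to the sparse VAE.** Standardize the features, so that $\operatorname{tr}C=G$. Suppose $|w_{jk}|\le1$ and that $f_\theta$ has $p$ layers, with operator norms at most $b\ge2$ and 1-Lipschitz activations. Then $\Lambda\le b^p$. At fixed accuracy, each learned factor does the work of at most $O(p\log b)$ linear factors, whatever the width of the network. Without a norm bound, one column can stand for arbitrarily many.

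## 4 Examples

The proofs for this section are in Appendix B.

**Correlated anchors.** Suppose the features form $G/2$ independent pairs, each with unit variances and correlation $\rho\in(0,1)$. Give every feature a private factor, as in the true anchor mask, and add $h$ columns of ones. Put $\delta_0=(\sqrt{1+\rho}-\sqrt{1-\rho})/2$.

**Proposition 1.** *If $h=0$, the least error is $\delta_0$. For fixed $h\ge1$ and $0<\delta<\delta_0$, the infimum $\Lambda^*$ of the roughness at error at most $\delta$ satisfies*
$$\log\Lambda^*=(1+o(1))\,\frac G{2h}\log\frac{\sqrt{1+\rho}}{\sqrt{1-\rho}+2\delta}\qquad(G\to\infty).$$

With the true mask and an identity prior, the squared error $\delta_0^2$ is about $0.04$ at $\rho=0.4$ and equals $0.2$ at $\rho=0.8$. A few spare factors can reduce it, but only through exponentially large gradients.

**Dense correlation.** Let $G$ be even and let $C=I+U/2$, where $U$ is a uniformly random symmetric orthogonal matrix of trace zero.

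**Proposition 2.** *There are absolute constants $c_1,c_2,\Lambda_0>0$ such that, with probability tending to one, the following holds for all $\Lambda_0\le\Lambda\le e^G$. Among decoders with any number of factors, error at most $0.01$, and roughness at most $\Lambda$, the least number of ones in the mask lies between $c_1G^2/\log\Lambda$ and $c_2G^2/\log\Lambda$.*

Polynomial roughness thus saves exactly a logarithmic factor over linear decoders. The dependence on $\Lambda$ in Theorem 2(i) cannot be improved.

**Fine accuracy.** Divide $G=d^2$ features into $d\ge2$ groups of size $d$. Let $W$ have one column for each pair of groups, supported on those two groups. Give $C$ diagonal blocks $I_d$ and off-diagonal blocks $I_d/(2d-2)$.

**Proposition 3.** *For every $0<\delta\le1/2$, some decoder with mask $W$ has error at most $\delta$ and roughness at most $\delta^{-c}$. Every linear decoder with mask $W^{(n)}$ and $n\le d/2$ has error greater than $1/(12\sqrt d)$.*

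Taking $\delta=\eta=1/(36\sqrt d)$ shows that the factor $\eta^{-2}$ in Theorem 2(i) is necessary, up to a logarithm.

## 5 Discussion

For Gaussian targets, the roughness required by a mask is governed by one convex program. Additive decoders suffice, and the gain over linear decoders is logarithmic in the roughness at fixed accuracy.

The results have three limitations. The upper and lower bounds are separated by a slack $\eta$ in accuracy, and we do not claim that the remainder in Theorem 1(ii) is optimal. The exact rate is proved only for Gaussian targets. Finally, the theorems concern what decoders can represent in Wasserstein distance. They do not say which decoder variational training will find.

## A Proofs

For a random vector, write $\|V\|=(\mathbb E|V|^2)^{1/2}$. We use data processing, the Gaussian maximum-entropy bound, the finite minimax theorem, and three further standard facts.

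- **Poincaré inequality.** If $v\sim N(m,s^2I)$ and $g$ is locally Lipschitz, then $\operatorname{Var}g(v)\le s^2\mathbb E|\nabla g(v)|^2$.
- **Hoeffding (1948) decomposition.** Let $v_1,\dots,v_K$ be independent and let $X$ be centered and square integrable. There are vectors $H_T$, with $\mathbb EH_TH_{T'}^\top=0$ for $T\ne T'$, such that $\mathbb E[X\mid v_D]=\sum_{\emptyset\ne T\subseteq D}H_T$ for all $D$.
- **Talagrand (1996) inequality.** On the line, $\mathcal W_2^2(\nu,N(0,\lambda))\le2\lambda\,\mathrm{KL}(\nu\,\|\,N(0,\lambda))$.

We also use the identity
$$F(A+\Sigma)-F(A)=\tfrac12\int_0^1\operatorname{tr}\big((C-A-t\Sigma)^{-1}\Sigma\big)\,dt, \tag{4}$$
valid for $A,\Sigma\succeq0$ with $A+\Sigma\prec C$. It shows that this increment increases with $A$ in the semidefinite order.

### A.1 Proof of Lemma 1

The inequality $\lambda\le-\log(1-\lambda)$ gives $\operatorname{tr}(C^{-1}\Sigma_k)\le2F(\Sigma_k)$. This proves the first claim.

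Multiplying a $\delta$-allocation by $1-\eta^2$ gives a $(\delta+\eta)$-allocation. By convexity,
$$-\log\big(1-(1-\eta^2)\lambda\big)\le\lambda\log(1/\eta^2)\qquad(0\le\lambda\le1).$$
Summing over the eigenvalues of $C^{-1}\Sigma_D$ gives $F((1-\eta^2)\Sigma_D)\le\operatorname{tr}(C^{-1}\Sigma_D)\log(1/\eta)$. This proves the second claim. ∎

### A.2 Proof of Theorem 1(i)

If $\Lambda=0$, then $f$ is constant, $\delta\ge1$, and the zero allocation works. Assume $\Lambda>0$ and put $r=\frac12\log(1+\Lambda^2/\eta^2)$. Couple $X\sim N(0,C)$ with $z$ so that $\|X-f(z)\|\le\delta\sqrt{\operatorname{tr}C}$.

**Step 1: Blur the factors.** Let $v=z+(\eta/\Lambda)\xi$, where $\xi$ is standard normal and independent of $(X,z)$. Put $Y=\mathbb E[f(z)\mid v]$. The coordinate $Y_j$ depends only on $v_{\mathrm{pa}(j)}$.

Given $v$, the vector $z$ is an isotropic Gaussian with variance at most $\eta^2/\Lambda^2$. The Poincaré inequality gives $\|f(z)-Y\|^2\le\eta^2\operatorname{tr}C$, so
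$$\|X-Y\|^2\le(\delta+\eta)^2\operatorname{tr}C. \tag{5}$$

Let $M_D=\operatorname{Cov}(\mathbb E[X\mid v_D])$. The residual $X-\mathbb E[X\mid v_D]$ has covariance $C-M_D$. Maximum entropy and data processing give
$$F(M_D)\le I(X;v_D)\le I(z_D;v_D)=r|D|. \tag{6}$$
In particular, $M_{[K]}\prec C$.

**Step 2: Each ordering gives an allocation.** Apply the Hoeffding decomposition to $X$ and $v$, and put $\Gamma_T=\mathbb EH_TH_T^\top$. Then $M_D=\sum_{\emptyset\ne T\subseteq D}\Gamma_T$.

For an ordering $\pi$ of $[K]$, let $\Sigma_k^\pi$ be the sum of $\Gamma_T$ over the sets $T$ whose last element is $k$. Then $\Sigma_D^\pi=M_D$ whenever $D$ is an initial segment of $\pi$.

Every nonempty $T\subseteq\mathrm{pa}(j)$ has its last element in $\mathrm{pa}(j)$. Since conditional expectation is the best predictor,
$$\sum_{k\in\mathrm{pa}(j)}(\Sigma_k^\pi)_{jj}\ge(M_{\mathrm{pa}(j)})_{jj}\ge C_{jj}-\mathbb E(X_j-Y_j)^2.$$
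Summing over $j$ and using (5) shows that $\Sigma^\pi$ is a $(\delta+\eta)$-allocation.

**Step 3: Mix the orderings.** Let $B$ be the set of predecessors of $k$ in $\pi$, and put $r_k^\pi=F(M_{B\cup\{k\}})-F(M_B)$. Add the elements of any set $D$ one at a time, in the order $\pi$. By (4), each increment of $F$ is at most the corresponding $r_k^\pi$. Hence
$$F(\Sigma_D^\pi)\le\sum_{k\in D}r_k^\pi\qquad\text{for every }D. \tag{7}$$

Let $w$ be a probability vector on $[K]$. Choose $\pi$ so that $w_{(1)}\ge\dots\ge w_{(K)}$, set $w_{(K+1)}=0$, and let $D_i$ be the first $i$ factors. Summation by parts and (6) give
$$\sum_kw_kr_k^\pi=\sum_i(w_{(i)}-w_{(i+1)})F(M_{D_i})\le r\sum_i i\,(w_{(i)}-w_{(i+1)})=r.$$
By the minimax theorem, there is a distribution over orderings with $\mathbb E_\pi r_k^\pi\le r$ for every $k$.

The matrices $\Sigma_k=\mathbb E_\pi\Sigma_k^\pi$ form a $(\delta+\eta)$-allocation. Convexity of $F$ and (7) give $F(\Sigma_D)\le r|D|$ for every $D$. ∎

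### A.3 Proof of Theorem 1(ii)

We first prove a covering estimate that does not depend on $K$.

Given an allocation, a *codebook* consists of independent vectors $X_k^{(i)}\sim N(0,\Sigma_k)$, for $k\in[K]$ and $i\in[N]$. Let $\nu$ be the conditional law, given the codebook, of
$$X_0+\sum_kX_k^{(i_k)}.$$
Here $X_0\sim N(0,\Sigma_0)$, the indices $i_k$ are uniform on $[N]$, and all are independent.

**Lemma 2.** *Let $\Sigma_0,\dots,\Sigma_K$ be positive semidefinite $n\times n$ matrices with sum $C\succ0$. Suppose $\Sigma_0\succeq\theta C$ for some $\theta>0$, and $F(\Sigma_D)\le R|D|$ for all $D\subseteq[K]$. Then, for $0<s\le1/2$,*
$$\mathbb E\,\mathrm{KL}\big(\nu\,\|\,N(0,C)\big)\le\frac n\theta\left[\frac1s\,e^{-s(\log N-(1+2s)R)}+\frac2N\right].$$

*Proof.* Put $X=X_0+\sum_kX_k^{(1)}$ and $I_D=F(\Sigma_D)$. Let $p_D$ be the density of $N(\sum_{k\in D}X_k^{(1)},\,C-\Sigma_D)$, evaluated at $X$.

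By exchangeability of the codewords, the expected divergence equals $\mathbb E\log(\nu(X)/p_\emptyset)$, where $\nu(X)$ is the density of $\nu$ at $X$. Apply Jensen's inequality to all codewords other than the $X_k^{(1)}$. Grouping index vectors by the set $D=\{k:i_k=1\}$ gives
$$\mathbb E\,\mathrm{KL}\le\mathbb E\log Z,\qquad Z=\sum_Dq_D\,\frac{p_D}{p_\emptyset},\qquad q_D=N^{-|D|}(1-1/N)^{K-|D|}.$$

We need the moment bound
$$\mathbb E(p_D/p_A)^t\le e^{(t+t^2)(I_D-I_A)}\qquad(A\subseteq D,\ 0\le t\le1). \tag{8}$$
To prove it, subtract the codewords in $A$ from $X$, and simultaneously diagonalize $C-\Sigma_A$ and $\Sigma_{D\setminus A}$. Let $\lambda_i\in[0,1)$ be the generalized eigenvalues. Then
$$\log(p_D/p_A)=I_D-I_A+\tfrac12\sum_i(a_i^2-b_i^2),\qquad I_D-I_A=-\tfrac12\sum_i\log(1-\lambda_i).$$
The pairs $(a_i,b_i)$ are independent, and each is standard bivariate normal with correlation $\sqrt{1-\lambda_i}$. A Gaussian integral and Bernoulli's inequality give
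$$\mathbb Ee^{t(a_i^2-b_i^2)/2}=(1-t^2\lambda_i)^{-1/2}\le(1-\lambda_i)^{-t^2/2}.$$
This proves (8).

Put $\tau_k=\operatorname{tr}(C^{-1}\Sigma_k)$. Call $k$ *heavy* if $\tau_k>\theta$, and *light* otherwise. Since $\sum_k\tau_k\le n$, at most $n/\theta$ indices are heavy.

For a heavy set $A$ and a light set $B$, factor $q_{A\cup B}=q'_Aq''_B$ into the corresponding Bernoulli probabilities. Equation (4) and $\Sigma_0\succeq\theta C$ give
$$2(I_{A\cup B}-I_A)\le\sum_{k\in B}\tau_k/\theta.$$
Define $Z_A=\sum_Bq''_B\,p_{A\cup B}/p_A$. By (8) with $t=1$, and $e^x-1\le2x$ on $[0,1]$,
$$\mathbb EZ_A\le\prod_{k\text{ light}}\left(1+\frac{e^{\tau_k/\theta}-1}N\right)\le e^{2n/(\theta N)}.$$

Now $Z=\sum_Aq'_A(p_A/p_\emptyset)Z_A$, with $q'_A\le N^{-|A|}$. Put $t=s/(1-s)\le2s\le1$. Subadditivity of $x^s$, Hölder's inequality, and (8) give
$$\begin{aligned}
\mathbb EZ^s&\le\sum_AN^{-s|A|}\big(\mathbb E(p_A/p_\emptyset)^t\big)^{1-s}(\mathbb EZ_A)^s\\
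&\le e^{2ns/(\theta N)}\left(1+e^{-s(\log N-(1+2s)R)}\right)^{n/\theta}.
\end{aligned}$$
The lemma follows from $\mathbb E\log Z\le s^{-1}\log\mathbb EZ^s$. ∎

We now prove the theorem. If $\delta\ge1$, take $f=0$. Otherwise $R>0$, and we set
$$\theta=(\eta/8)^2,\qquad s=\tfrac12\min\{1,\sqrt{\ell/R}\},\qquad
N=\left\lceil\exp\Big\{(1+2s)R+\frac1s\log\frac8{s\theta^2}\Big\}\right\rceil.$$
Then $\log N\le R+O(\sqrt{R\ell}+\ell)$, and the bracket in Lemma 2 is at most $\theta^2/4$.

Multiply an optimal allocation by $1-\theta$. The result is a $(\delta+\sqrt\theta)$-allocation with $\Sigma_0\succeq\theta C$ and $F(\Sigma_D)\le R|D|$. Draw a codebook for it.

**Step 1: The sum of codewords is nearly Gaussian.** Work in an eigenbasis of $C$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_G$ and $\lambda_{G+1}=0$. Let $\kappa_n$ be the divergence of the first $n$ coordinates of $\nu$ from those of $N(0,C)$, with $\kappa_0=0$.

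Projection onto these coordinates preserves the hypotheses of Lemma 2. For the rate bounds, this follows from (3) and data processing. Hence $\mathbb E\kappa_n\le n\theta/4$.

Couple the coordinates successively, each optimally given the preceding ones. Talagrand's inequality and the chain rule for divergence give
$$\mathcal W_2^2(\nu,N(0,C))\le2\sum_n\lambda_n(\kappa_n-\kappa_{n-1})=2\sum_n(\lambda_n-\lambda_{n+1})\kappa_n.$$
Since $\sum_nn(\lambda_n-\lambda_{n+1})=\operatorname{tr}C$, we obtain
$$\mathbb E\,\mathcal W_2^2(\nu,N(0,C))\le\theta\operatorname{tr}C. \tag{9}$$

**Step 2: Join the codewords.** Draw one extra codeword $X_k^{(N+1)}$ for each $k$. Define a continuous curve $g_k$ on $[0,1]$ as follows. On the $i$th interval of length $1/N$, it equals $X_k^{(i)}$ for the first fraction $1-\theta$, and then moves linearly to $X_k^{(i+1)}$.

With $\Phi$ the standard normal distribution function, put
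$$f(z)=\sum_kP_k\,g_k(\Phi(z_k)),\qquad i_k=\lceil N\Phi(z_k)\rceil.$$
This decoder is additive and Lipschitz, and it has mask $W$.

Average over both $z$ and the codebook. The interpolation errors of different factors are independent and centered, so
$$\Big\|f(z)-\sum_kP_kX_k^{(i_k)}\Big\|^2=\frac{2\theta}3\sum_k\operatorname{tr}(P_k\Sigma_k)\le\theta\operatorname{tr}C.$$
By (3), the vector $\sum_kP_kX_k^{(i_k)}$ is within $(\delta+\sqrt\theta)\sqrt{\operatorname{tr}C}$ of $X_0+\sum_kX_k^{(i_k)}$ in the same norm. Together with (9), this gives
$$\mathbb E\,\mathrm{err}(f)\le\delta+3\sqrt\theta\le\delta+\eta/2.$$

The curve $g_k$ moves on a set of length $\theta$, with mean squared speed $2(N/\theta)^2\operatorname{tr}\Sigma_k$. Since $(\Phi')^2\le1/(2\pi)$, we have $\mathbb E\Lambda(f)^2\le N^2/\theta$.

**Step 3: Fix a codebook.** Since $\delta+\eta\le3/2$, Markov's inequality gives
$$\Pr\big(\mathrm{err}(f)>\delta+\eta\big)\le1-\eta/3,\qquad
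\Pr\big(\Lambda(f)^2>4N^2/(\theta\eta)\big)\le\eta/4.$$
Some codebook avoids both events. It has $\log\Lambda(f)\le\log N+O(\ell)$. ∎

### A.4 Proof of Theorem 2

**(i)** Put $r=\frac12\log(1+\Lambda^2/\eta^2)$. Theorem 1(i) and Lemma 1 give a $(\delta+\eta)$-allocation with $\operatorname{tr}(C^{-1}\Sigma_k)\le2r$ for all $k$. We sample from it, as in Maurey's empirical method.

Let $B_k$ have $n$ independent $N(0,\Sigma_k/n)$ columns, and let $z^{(k)}\sim N(0,I_n)$ be independent. The linear decoder $Y=\sum_kP_kB_kz^{(k)}$ has mask $W^{(n)}$.

Given the $B_k$, the vector $X'=X_0+\sum_kB_kz^{(k)}$ is Gaussian with covariance $\widehat C=\Sigma_0+\sum_kB_kB_k^\top$. Averaging over the $B_k$ as well, $\|X'-Y\|^2\le(\delta+\eta)^2\operatorname{tr}C$. Moreover,
$$\mathcal W_2^2\big(N(0,\widehat C),N(0,C)\big)\le\|\widehat C^{1/2}-C^{1/2}\|_F^2\le\|(\widehat C-C)C^{-1/2}\|_F^2.$$
For the second inequality, expand in the two eigenbases and use $(\sqrt a-\sqrt b)^2\le(a-b)^2/b$.

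By the Gaussian fourth-moment formula, the expectation of the right side is
$$\frac1n\sum_k\big[\operatorname{tr}\Sigma_k\operatorname{tr}(C^{-1}\Sigma_k)+\operatorname{tr}(\Sigma_kC^{-1}\Sigma_k)\big]\le\frac{4r}n\operatorname{tr}C\le\eta^2\operatorname{tr}C.$$
The expected error is therefore at most $\delta+2\eta$, and some choice of the $B_k$ meets this bound.

**(ii)** Couple the target $X$ with the factors of the linear decoder. Replacing the coupling by the Gaussian one with the same second moments does not change the error. We can then write $X=X_0+\sum_kA_kz^{(k)}$, with $X_0$ independent of the factors.

Put $\Sigma_k=A_kA_k^\top$. The best predictor of $X_j$ from its parents has squared error $C_{jj}-\sum_{k\in\mathrm{pa}(j)}(\Sigma_k)_{jj}$. Hence these matrices form a $\delta$-allocation.

Each $\Sigma_k\preceq C$ has rank at most $n$, so $\tau(\delta)\le n$. Lemma 1 gives $R(\delta+\eta)\le n\log(1/\eta)$, and Theorem 1(ii) finishes the proof. ∎

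## B Proofs for the Examples

Given a $\delta$-allocation and a set $D$ of factors, define
$$V=X_0+\sum_{k\notin D}X_k,\qquad Y=\sum_{k\notin D}P_kX_k,$$
where the sums range over $k\in[K]$. By independence and (1),
$$\operatorname{Cov}V=C-\Sigma_D,\qquad\|V-Y\|^2\le\delta^2\operatorname{tr}C. \tag{10}$$

### B.1 Proof of Proposition 1

Let $\Pi_+$ and $\Pi_-$ project onto the within-pair sums and differences. Then $C=(1+\rho)\Pi_++(1-\rho)\Pi_-$. Put
$$a=(\sqrt{1-\rho}+2\delta)^2,\qquad\psi(\delta)=\tfrac14\log\big((1+\rho)/a\big).$$

**Lower bound.** Take $D$ in (10) to be the $h$ dense columns. Then $Y$ has independent centered coordinates, so $\|\Pi_+Y\|=\|\Pi_-Y\|$. The triangle inequality gives
$$\|\Pi_+V\|\le\|\Pi_-V\|+\sqrt2\,\|V-Y\|\le\sqrt{aG/2}.$$

If $h=0$, the left side equals $\sqrt{(1+\rho)G/2}$, which forces $\delta\ge\delta_0$. Theorem 1(i), with $\eta\to0$, transfers this bound to decoders. It is attained by $f(z)=\frac12(\sqrt{1+\rho}+\sqrt{1-\rho})z$, coupled with $X=C^{1/2}z$.

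If $h\ge1$, apply Hadamard's inequality in the basis of sums and differences, followed by the arithmetic–geometric mean inequality. This gives $\det(C-\Sigma_D)\le(a(1-\rho))^{G/2}$. Hence $R(\delta)\ge G\psi(\delta)/h$.

**Upper bound.** Let $Q=a\Pi_++(1-\rho)\Pi_-\preceq C$. Allocate $(C-Q)/h$ to each dense column, and $(1-\eta^2)Q^{1/2}e_je_j^\top Q^{1/2}$ to the private column of feature $j$. Since $Q_{jj}-((Q^{1/2})_{jj})^2=\delta^2$ and $Q_{jj}\le1$, this is a $(\delta+\eta)$-allocation.

Suppose $D$ contains $i$ dense and $p$ private columns. By convexity, the dense columns contribute at most $(i/h)F(C-Q)=iG\psi(\delta)/h$. By (4), adding the private columns costs no more than it would after all the dense columns, which is $p\log(1/\eta)$. Thus
$$R(\delta+\eta)\le\max\{G\psi(\delta)/h,\ \log(1/\eta)\}.$$
Apply both parts of Theorem 1, let $G\to\infty$, and then let $\eta\to0$. The claim follows from continuity of $\psi$. ∎

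### B.2 Proof of Proposition 2

**A property of $U$.** For a fixed unit vector $v$, the variable $v^\top Uv$ is distributed as a centered 2-Lipschitz function of a uniform point on the sphere. Concentration on the sphere gives $\Pr(|v^\top Uv|>1/8)\le2e^{-c_0G}$ for an absolute $c_0>0$.

The unit sphere in dimension $m$ has a $1/4$-net of size at most $9^m$. The norm of a symmetric matrix is at most twice the maximum absolute value of its quadratic form on that net (Vershynin, 2018, Chapters 4 and 5).

Choose an absolute $\alpha>0$ with $\alpha\log(9e/\alpha)\le c_0/2$. A union bound shows that, with probability tending to one, every principal submatrix of $U$ of size at most $\alpha G$ has norm at most $1/4$.

**Lower bound.** Put $r=\frac12\log(1+10^4\Lambda^2)$. Theorem 1(i) and Lemma 1 give a $0.02$-allocation with $\operatorname{tr}(C^{-1}\Sigma_k)\le2r$. Since $C\preceq\frac32I$, we have $\operatorname{tr}\Sigma_k\le3r$.

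Take $D$ in (10) to be the columns with more than $\alpha G$ ones. The summands of $Y$ are independent, and each has at most $\alpha G$ nonzero coordinates. Therefore
$$\mathbb EY^\top(I-U)Y\ge\tfrac34\|Y\|^2,\qquad
\mathbb EV^\top(I-U)V\le\operatorname{tr}((I-U)C)=G/2.$$
Since $0\preceq I-U\preceq2I$, the triangle inequality gives
$$\|V\|\le\Big[\tfrac2{\sqrt3}\big(\tfrac1{\sqrt2}+0.02\sqrt2\big)+0.02\Big]\sqrt G\le0.87\sqrt G.$$
Thus $\operatorname{tr}\Sigma_D\ge0.24G$ and $|D|\ge0.08G/r$. The mask has at least $0.08\alpha G^2/r$ ones.

**Upper bound.** Use $K\le G$ dense columns and $\Sigma_k=C/K$, so that $\tau(0)\le G/K$. Lemma 1 and Theorem 1(ii), each with $\eta=0.005$, give error at most $0.01$ and log-roughness at most $c'G/K$ for an absolute $c'$. Choose $K=\lceil c'G/\log\Lambda\rceil$, which is at most $G$ when $\Lambda\ge e^{c'}$. ∎

### B.3 Proof of Proposition 3

The eigenvalues of $C$ lie in $[1/2,3/2]$. To each pair of groups, allocate
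$$\frac1{d-1}\begin{pmatrix}I_d&I_d/2\\I_d/2&I_d\end{pmatrix}.$$
These matrices sum to $C$, and each has trace at most 4. Hence $\tau(0)\le8$. Lemma 1 and Theorem 1(ii), each with $\eta=\delta/2$, prove the first claim.

Now let $Y$ be the output of a linear decoder with mask $W^{(n)}$, error $\delta$, and covariance $\widehat C$. Each off-diagonal block $\widehat C_{ab}$ has rank at most $n\le d/2$.

Let $M$ have zero diagonal blocks, and let $M_{ab}$ be the orthogonal projection onto $\ker\widehat C_{ab}$ for $a\ne b$. Then
$$\langle M,\widehat C\rangle=0,\qquad\langle M,C\rangle\ge d^2/4,\qquad\|M\|_{\mathrm{op}}\le d,\qquad\|M\|_F\le d^{3/2}.$$
Couple $Y=X-e$ with $X\sim N(0,C)$ and $\|e\|=\delta d$. By Cauchy–Schwarz,
$$\frac{d^2}4\le\mathbb E\big[X^\top Me+e^\top MX-e^\top Me\big]\le\sqrt6\,\delta d^{5/2}+\delta^2d^3.$$
This forces $\delta\sqrt d>1/12$. ∎
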